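\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HN}{H_N}

\title{Separating Heisenberg Orbits with the Ambiguity Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The finite Heisenberg group $\HN$ acts on $\C^N$ with no nonconstant polynomial invariants of degree less than $N$. Katz recently stated that unitary invariants of degree six nevertheless determine a generic orbit up to a global phase, and that the power sum $I_N=\sum_j x_j^N$ fixes this phase. We give a short proof that uses only Fourier inversion and the characters of $\Z_N^2$. The invariants are the entries of the bispectrum of the ambiguity function, and no phase retrieval theorem is needed.

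The original statement requires two corrections. The particular sextics chosen by Katz, which form a subfamily of ours, do not determine a generic orbit up to phase. Also, the claimed degree bound $N$ fails for $N=4,5$. We prove both facts, as well as every remaining assertion of his theorem, including that his sextics together with $I_N$ separate generic orbits. For $N>3$ the least degree in which unitary invariants separate generic orbits is exactly $\max(N,6)$.
\end{abstract}

\maketitle

\section{Introduction}

Let a finite group $G$ act linearly on $V=\C^N$. Its orbits are separated by the invariant ring $\C[V]^G$, and in orbit recovery problems one wants the lowest degree that suffices for a generic orbit \cite{bandeira,edidinkatz}. The same question can be asked of the \emph{unitary invariants}, the $G$-invariant polynomials in the coordinates $x_j$ and their conjugates $\overline{x_j}$.

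\begin{definition}
A statement holds for \emph{generic} $x$ if it holds outside a proper real algebraic subset of $V$. A family of invariants \emph{separates generic orbits} if, for generic $x$, every $x'$ at which the family takes the same values as at $x$ lies in $Gx$. It separates them \emph{up to a global phase} if every such $x'$ lies in $S^1\cdot Gx$. We write $\gamma(V,G)$, respectively $\gamma^U(V,G)$, for the least $d$ such that the polynomial, respectively unitary, invariants of degree at most $d$ separate generic orbits.
\end{definition}

Katz \cite{katz} studies these numbers for the Heisenberg group $\HN$, which is generated by cyclic shifts and modulations. He attaches to $x$ the magnitude vectors $y_j=|x_j|^2$ and $z_k=|\hat x[k]|^2$, where $\hat x$ is the discrete Fourier transform, and calls the pair $B^H(x)$ of their bispectra the Heisenberg bispectrum. His main result \cite[Theorem 6.1]{katz} makes four assertions for $N>3$.
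\begin{enumerate}
\item[(K1)] Polynomial invariants of degree less than $N$ are constant.
\item[(K2)] Unitary invariants of degree six, specifically the entries of $B^H$, separate generic orbits up to a global phase.
\item[(K3)] Together with $I_N(x)=\sum_jx_j^N$ they separate generic orbits.
\item[(K4)] $\gamma^U(\C^N,\HN)\le N\le\gamma(\C^N,\HN)$.
\end{enumerate}

The proof in \cite{katz} recovers $y$ and $z$ up to shifts, and then recovers $x$ from a theorem of Beinert and Plonka \cite[Corollary 3.5]{beinert}. That theorem, however, assumes that $|\sum_jx_je^{-ij\omega}|$ is known for all real $\omega$, whereas $z$ supplies only $N$ samples. Recovery from $y$ and $z$ is the finite Pauli problem, for which Flammia, Silberfarb and Caves \cite{flammia} showed that generic uniqueness fails.

In fact the theorem cannot be proved exactly as printed. The words ``specifically the entries of $B^H$'' make (K2) false for every $N>3$ (Proposition~\ref{prop:failure}), and the upper bound in (K4) is false for $N=4,5$ (Proposition~\ref{prop:small}). We prove everything else.

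We keep Katz's plan of taking a bispectrum of quadratic data and then fixing the phase with $I_N$. The change is to take the bispectrum of the whole ambiguity function of $x$, of which $y$ and $z$ describe only the two axes. The ambiguity function is an invertible linear transform of the matrix $xx^*$, so the phase retrieval step disappears. This short argument begins in Section~\ref{sec:abelian}, ends with Theorem~\ref{thm:full}, and quotes no outside result. Section~\ref{sec:magnitude} returns to the smaller family $B^H$ and proves (K3) for it by a separate, longer argument.

\subsection{A motivating example}

\begin{example}\label{ex:pair}
Let $N\ge3$, $\zeta=e^{2\pi i/N}$ and $v=(2+i,1,\dots,1)$. The Fourier transforms of $v$ and $\bar v$ are
\[
(N+1+i,\,1+i,\dots,1+i)\quad\text{and}\quad(N+1-i,\,1-i,\dots,1-i),
\]
so $v$ and $\bar v$ have the same $y$ and the same $z$. (An even vector and its conjugate form the classical example in the Pauli problem; see \cite[Section I]{flammia}.) Now consider
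\[
\Big|\sum_{j\in\Z_N}\zeta^{-j}x_j\overline{x_{j+1}}\Big|^2 .
\]
This quantity is unchanged by shifts, modulations and global phases. It equals $|(1+i)+\zeta(1-i)|^2=4+4\sin(2\pi/N)$ at $v$, and $4-4\sin(2\pi/N)$ at $\bar v$. Hence $\bar v\notin S^1\cdot\HN v$. The sum that tells the two vectors apart is an off-axis value of the ambiguity function.
\end{example}

\section{Abelian Groups}\label{sec:abelian}

For a function $f\colon\Gamma\to\C$ on a finite abelian group, put
\[
B(f)(p,q)=f(p)f(q)\overline{f(p+q)},\qquad p,q\in\Gamma .
\]
When $f$ is the Fourier transform of a signal, this is the usual bispectrum of the signal. Multiplying $f$ by a character of $\Gamma$ does not change $B(f)$. The converse is classical (see \cite{smach,bendory}), and we include its proof.

\begin{lemma}\label{lem:character}
If $f$ vanishes nowhere and $B(f')=B(f)$, then $f'/f$ is a character of $\Gamma$.
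\end{lemma}

\begin{proof}
The quotient $\chi=f'/f$ satisfies $\chi(p)\chi(q)\overline{\chi(p+q)}=1$. Taking $p=q=0$ gives $\chi(0)=1$. Taking $q=0$ then gives $|\chi(p)|=1$ for all $p$. Hence $\chi(p)\chi(q)=\chi(p+q)$.
\end{proof}

\section{The Heisenberg Group}

From now on $N\ge3$, indices lie in $\Z_N$, $\zeta=e^{2\pi i/N}$, and $\hat x[k]=\sum_j\zeta^{-jk}x_j$. The shifts and modulations of $\C^N$ are
\[
(T_ax)_j=x_{j+a},\qquad (M_bx)_j=\zeta^{bj}x_j ,
\]
and $\HN$ is the group of operators $\zeta^mT_aM_b$ with $a,b,m\in\Z_N$. Each of these permutes the coordinates and multiplies them by $N$-th roots of unity. Therefore $I_N(x)=\sum_jx_j^N$ is invariant.

\subsection{Invariants of degree less than $N$}

A form has \emph{bidegree} $(r,s)$ if it is homogeneous of degree $r$ in $x$ and of degree $s$ in $\bar x$. The action preserves bidegree, so every unitary invariant is a sum of invariant forms of this kind. The next proof is that of \cite[Proposition 3.1]{katz}, with conjugate variables allowed.

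\begin{proposition}\label{prop:low}
A nonzero invariant of bidegree $(r,s)$ has $r\equiv s\pmod N$. Consequently, polynomial invariants of degree less than $N$ are constant, and
\[
\gamma(\C^N,\HN)\ge\gamma^U(\C^N,\HN)\ge N .
\]
\end{proposition}

\begin{proof}
Replacing $x$ by $\zeta x$ multiplies the form by $\zeta^{r-s}$, which gives the congruence. If $r+s<N$, it forces $r=s$. Thus an invariant of degree less than $N$ is constant if it does not involve $\bar x$, and in any case it is constant on each circle $S^1x$. For $x\ne0$ this circle meets infinitely many orbits.
\end{proof}

\section{The Full Heisenberg Bispectrum}

\begin{definition}
The \emph{ambiguity function} of $x\in\C^N$ is
\[
A_x(k,n)=\sum_{j}\zeta^{-nj}x_j\overline{x_{j+k}},\qquad (k,n)\in\Z_N^2 .
\]
The \emph{full Heisenberg bispectrum} of $x$ is $B(A_x)$. Its entries
\[
A_x(p)A_x(q)\overline{A_x(p+q)},\qquad p,q\in\Z_N^2,
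\]
have degree six in $x,\bar x$.
\end{definition}

We use two standard properties of the ambiguity function \cite{schwinger,howard}. The first is Fourier inversion in $n$:
\begin{equation}\label{eq:inversion}
x_j\overline{x_{j+k}}=\frac1N\sum_n\zeta^{nj}A_x(k,n).
\end{equation}
For the second, $M_b$ multiplies $x_j\overline{x_{j+k}}$ by $\zeta^{-bk}$, and reindexing the sum shows that $T_a$ multiplies $A_x(k,n)$ by $\zeta^{an}$. Hence
\begin{equation}\label{eq:covariance}
A_{\lambda T_aM_bx}(k,n)=\zeta^{an-bk}A_x(k,n)\qquad(\lambda\in S^1).
\end{equation}
The multipliers $(k,n)\mapsto\zeta^{an-bk}$ are exactly the characters of $\Z_N^2$. In particular, the entries of $B(A_x)$ are invariant under $\HN$ and under global phases.

\section{Separation of Heisenberg Orbits}

Each $A_x(p)$ is a nonzero polynomial in $x,\bar x$, and so is $I_N(x)$. The hypotheses on $x$ in the next two theorems therefore hold generically. Nothing is assumed about $x'$ beyond the stated equalities.

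\subsection{Recovery up to a global phase}

\begin{theorem}[Separation up to phase]\label{thm:phase}
Suppose that $A_x$ vanishes nowhere. If $B(A_{x'})=B(A_x)$, then $x'\in S^1\cdot\HN x$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:character}, $A_{x'}/A_x$ is a character of $\Z_N^2$. By \eqref{eq:covariance} there is $g\in\HN$ with $A_{x'}=A_{gx}$. By \eqref{eq:inversion} the matrices $x'x'^*$ and $(gx)(gx)^*$ are equal, so $x'=\lambda gx$ with $|\lambda|=1$.
\end{proof}

\subsection{Fixing the global phase}

This step is taken from \cite[Theorem 5.8]{katz}.

\begin{theorem}[Full separation]\label{thm:full}
Suppose that $A_x$ vanishes nowhere and $I_N(x)\ne0$. If $B(A_{x'})=B(A_x)$ and $I_N(x')=I_N(x)$, then $x'\in\HN x$.
\end{theorem}

\begin{proof}
Write $x'=\lambda gx$ as above. Then $I_N(x)=I_N(x')=\lambda^NI_N(x)$. Hence $\lambda^N=1$ and $\lambda g\in\HN$.
\end{proof}

\subsection{The small cases $N=4$ and $N=5$}

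Theorem~\ref{thm:full} gives $\gamma^U\le N$ only when $N\ge6$. The restriction is necessary.

\begin{proposition}\label{prop:small}
For $N=4,5$, every unitary invariant of degree at most five is unchanged by the reflection $(Rx)_j=x_{-j}$. Hence $\gamma^U(\C^N,\HN)\ge6$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:low} and complex conjugation, it suffices to treat the bidegrees $(1,1)$, $(2,2)$ and $(N,0)$.

By \eqref{eq:inversion}, the forms of the first two bidegrees are spanned by the $A_x(p)$ and by the products $A_x(p)A_x(q)$. Averaging over $\HN$ with \eqref{eq:covariance} shows that the invariant ones are spanned by $A_x(0)$ and by the products $A_x(p)A_x(-p)$. These are fixed by $R$, since $A_{Rx}(p)=A_x(-p)$.

An invariant of bidegree $(N,0)$ is a linear combination of sums, over all shifts, of monomials $x_{j_1}\cdots x_{j_N}$ with $j_1+\dots+j_N=0$ in $\Z_N$. This condition excludes the exponent patterns $(3,1)$ and $(1,1,1,1)$ for $N=4$, and $(4,1)$, $(3,2)$ and $(2,1,1,1)$ for $N=5$. Up to a shift, the other patterns give
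\begin{align*}
N=4:&\quad x_0^4,\quad x_0^2x_2^2,\quad x_0^2x_1x_3;\\
N=5:&\quad x_0^5,\quad x_0^3x_1x_4,\quad x_0^3x_2x_3,\quad x_0x_1^2x_4^2,\quad x_0x_2^2x_3^2,\quad x_0x_1x_2x_3x_4 .
\end{align*}
(The second row yields the quintics of Horrocks and Mumford \cite{hm}.) Each of these monomials is fixed by $R$. So is the sum of its shifts, because $RT_a=T_{-a}R$.

Finally, $R\notin\HN$, since $j\mapsto-j$ is not a translation. Thus $Rx\in\HN x$ holds only on the finitely many proper subspaces $\ker(R-g)$, $g\in\HN$.
\end{proof}

\section{Separation by the Magnitude Bispectra}\label{sec:magnitude}

We now determine what Katz's smaller family $B^H$ separates.

\subsection{Recovery of the magnitudes}

Write $\mu(x)=(y,z)$, where $y_j=|x_j|^2$ and $z_k=|\hat x[k]|^2$. Expanding the definitions gives
\begin{equation}\label{eq:axes}
\hat y[n]=A_x(0,n),\qquad \hat z[k]=NA_x(k,0).
\end{equation}
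The entries of $B^H(x)$ are $\hat y[k]\hat y[l]\hat y[-k-l]$ and $\hat z[k]\hat z[l]\hat z[-k-l]$. Since $y$ and $z$ are real, $B^H(x)=(B(\hat y),B(\hat z))$. Up to constant factors, these are the entries $B(A_x)(p,q)$ with $p$ and $q$ on the same coordinate axis.

\begin{lemma}\label{lem:align}
For generic $x$, if $B^H(x')=B^H(x)$, then $\mu(gx')=\mu(x)$ for some $g\in\HN$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:character}, applied on each axis, gives $a,b$ with $A_{x'}(0,n)=\zeta^{an}A_x(0,n)$ and $A_{x'}(k,0)=\zeta^{-bk}A_x(k,0)$. Take $g=T_{-a}M_{-b}$ and use \eqref{eq:covariance} and \eqref{eq:axes}.
\end{proof}

By Parseval's identity, $\mu$ takes values in the hyperplane $L=\{\sum z_k=N\sum y_j\}$ of $\R^{2N}$.

\begin{lemma}\label{lem:rank}
The differential of $\mu\colon\C^N\to L$ has full rank $2N-1$ at $v=(2+i,1,\dots,1)$, and hence at a generic point.
\end{lemma}

\begin{proof}
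We show that its kernel at $v$ is the line $\R iv$, which it contains because $\mu$ is $S^1$-invariant. A tangent vector killed by $dy$ has the form $(i\theta_jv_j)_j$ with $\theta_j\in\R$. After subtracting a multiple of $iv$ we may assume $\theta_0=0$. If the vector is also killed by $dz$, then by \eqref{eq:axes}, for $k\neq0$,
\[
0=\sum_j(\theta_j-\theta_{j+k})v_j\overline{v_{j+k}}
=\sum_j(\theta_j-\theta_{j+k})(v_j\overline{v_{j+k}}-1)
=(1-i)\theta_{-k}-(1+i)\theta_k .
\]
Since $1-i$ and $1+i$ are independent over $\R$, we get $\theta_k=0$. A minor of the Jacobian that is nonzero at $v$ is a nonzero polynomial, which gives the generic statement.
\end{proof}

\subsection{Failure without the power sum}

The following is an explicit local form of the nonuniqueness found in \cite{flammia}.

\begin{proposition}\label{prop:failure}
For every $x$ in some nonempty open subset of $\C^N$ there is $x'\notin S^1\cdot\HN x$ with $B^H(x')=B^H(x)$. Thus $B^H$ does not separate generic orbits up to a global phase.
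\end{proposition}

\begin{proof}
The continuous invariant of Example~\ref{ex:pair} takes disjoint sets of values on suitable neighborhoods $U$ of $\bar v$ and $U'$ of $v$. By Lemma~\ref{lem:rank}, $\mu(U')$ contains a neighborhood in $L$ of $\mu(v)=\mu(\bar v)$. So for every $x\in U$ close enough to $\bar v$ there is $x'\in U'$ with $\mu(x')=\mu(x)$.
\end{proof}

\begin{remark}
To repair (K2) it is enough to adjoin to $B^H$ the $N-1$ sextics
\[
A_x(1,0)A_x(0,n)\overline{A_x(1,n)},\qquad n\ne0 .
\]
Indeed, for generic $x$ we may assume $\mu(x')=\mu(x)$ by Lemma~\ref{lem:align}. The new invariants then give $A_{x'}(1,\cdot)=A_x(1,\cdot)$, so $x'_j\overline{x'_{j+1}}=x_j\overline{x_{j+1}}$ for all $j$. Since $|x'_j|=|x_j|\neq0$, the ratio $x'_j/x_j$ is constant.
\end{remark}

\subsection{Separation with the power sum}

Although (K2) fails for $B^H$, assertion (K3) is true as printed, because $I_N$ also rules out the extra solutions of the Pauli problem. We use one general fact.

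\begin{quote}
$(*)$ If $P\subset\R^m\times\R^n$ is semialgebraic, then either its projection to $\R^m$ lies in a proper algebraic subset, or $P$ contains the graph of a $C^1$ map defined on an open ball of $\R^m$.
\end{quote}
Indeed, the projection is semialgebraic, so it lies in a proper algebraic subset unless it has interior \cite[\S\S2.2, 2.8]{bcr}. Over its interior $P$ has a semialgebraic section, and this section is $C^1$ on a dense open set \cite[Chapters 6 and 7]{vdd}.

The idea of the proof is that one pair with $\mu(x)=\mu(x')$ produces a whole family of such pairs. This comes from the $U(1,1)$ symmetry of $xx^*-x'x'^*$, which is familiar in phase retrieval; see for instance \cite{balan}.

\begin{theorem}\label{thm:magnitude}
For generic $x$, if $B^H(x')=B^H(x)$ and $I_N(x')=I_N(x)$, then $x'\in\HN x$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:align} and the proof of Theorem~\ref{thm:full}, it suffices to show that for generic $x$ the equations $\mu(x')=\mu(x)$ and $I_N(x')=I_N(x)$ force $x'\in S^1x$. Suppose they do not. Then $(*)$ gives an open ball $U$ and a $C^1$ map $\phi\colon U\to\C^N$ with
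\[
\mu(\phi(x))=\mu(x),\qquad I_N(\phi(x))=I_N(x),\qquad \phi(x)\notin S^1x .
\]
Shrink $U$ so that $d\mu$ has rank $2N-1$ on $U$, and so that none of the sums $S_J=\sum_{j\in J}x_j^N$, $\emptyset\ne J\subseteq\Z_N$, has a zero there. Then $\phi(x)_j=u_j(x)x_j$ with $u_j$ continuous and $|u_j|=1$. Shrink $U$ again so that each difference $u_j-u_l$ vanishes either everywhere or nowhere. Equality of the $u_j$ now partitions $\Z_N$ into blocks, and there are at least two because $\phi(x)\notin S^1x$. Below, $J$ and $K$ denote blocks, and $u_J$ is the common value of the $u_j$ with $j\in J$.

\emph{Step 1: a formula for the $u_J$.} Fix $x\in U$ and put $x'=\phi(x)$. The identity
\[
|\alpha+t\beta|^2-|\beta+\bar t\alpha|^2=(1-|t|^2)(|\alpha|^2-|\beta|^2),
\]
applied to the coordinates of $x,x'$ and of their Fourier transforms, shows that $\mu(x+tx')=\mu(x'+\bar tx)$ for all $t\in\C$. By the chain rule $d\mu$ has rank $2N-1$ at $x'$. Hence the map induced by $\mu$ on the $(2N-1)$-manifold $(\C^N\setminus0)/S^1$ is injective near the class of $x'$. For small $t$, the vectors $\phi(x+tx')$ and $x'+\bar tx$ are close to $x'$ and have the same image under $\mu$, so they differ by a phase. It follows that the two polynomials in $t$
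\[
I_N(x+tx')=\sum_JS_J(1+tu_J)^N,\qquad
\overline{I_N(x'+\bar tx)}=\sum_J\overline{S_J}\,u_J^{-N}(1+tu_J)^N
\]
have the same modulus near $t=0$, where they are nonzero. By the open mapping theorem their ratio is a constant $c$. The $u_J$ are distinct and number at most $N$, so the polynomials $(1+tu_J)^N$ are linearly independent by Vandermonde's determinant. Therefore $u_J^N=c\,\overline{S_J}/S_J$. With $w_{JK}=u_J\overline{u_K}$ we obtain, at every point of $U$,
\begin{equation}\label{eq:ratio}
w_{JK}^N=\frac{\overline{S_J}\,S_K}{S_J\,\overline{S_K}} .
\end{equation}

\emph{Step 2: a contradiction.} Put
\[
C_{JK}(x)=\sum_{j\in J,\ j+1\in K}x_j\overline{x_{j+1}} .
\]
Fix $x\in U$ and multiply its coordinates in each block $J$ by a real number $r_J$ close to $1$. The right side of \eqref{eq:ratio} does not change, so by continuity neither does $w_{JK}$. By \eqref{eq:axes}, $\phi$ preserves the value of the ambiguity function at $(1,0)$. At the rescaled point this says
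\[
\sum_{J,K}r_Jr_K\,(w_{JK}(x)-1)\,C_{JK}(x)=0 .
\]
For $J\ne K$, the coefficient of $r_Jr_K$ gives $(w_{JK}-1)C_{JK}+(\overline{w_{JK}}-1)C_{KJ}=0$. Since $w_{JK}\ne1$, we get $|C_{JK}|^2=|C_{KJ}|^2$. This polynomial identity holds on $U$, and hence on all of $\C^N$.

As there are at least two blocks, we can choose $j$ with $j\in J$ and $j+1\in K\ne J$. Let $x$ have entries $1$ in positions $j$ and $j+1$, and $0$ elsewhere. Since $N\ge3$, we have $C_{JK}(x)=1$ and $C_{KJ}(x)=0$, a contradiction.
\end{proof}

\section{Summary and Discussion}

\begin{theorem}[Main result]\label{thm:main}
Let $N>3$ and let $\HN$ act on $\C^N$.
\begin{enumerate}
\item Every polynomial invariant of degree less than $N$ is constant.
\item The degree-six unitary invariants $B(A_x)$ separate generic orbits up to a global phase. The subfamily $B^H$ does not.
\item Together with the single invariant $I_N$, either family separates generic orbits.
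\end{enumerate}
Moreover, $\gamma^U(\C^N,\HN)=\max(N,6)$ and $\gamma(\C^N,\HN)\ge N$.
\end{theorem}

\begin{proof}
Part (1) and the bound on $\gamma$ are in Proposition~\ref{prop:low}. Part (2) is Theorem~\ref{thm:phase} with Proposition~\ref{prop:failure}, and part (3) is Theorems~\ref{thm:full} and~\ref{thm:magnitude}. Theorem~\ref{thm:full} gives $\gamma^U\le\max(N,6)$, and Propositions~\ref{prop:low} and~\ref{prop:small} give the reverse inequality.
\end{proof}

In particular, the bound $N$ cannot be lowered, which answers the first open problem of \cite{katz}.

There is a structural reason why Theorem~\ref{thm:phase} is easy. By \eqref{eq:inversion} and \eqref{eq:covariance}, conjugation by $\HN$ makes the $N\times N$ matrices into the regular representation of $\Z_N^2$. Cubic invariants are known to separate generic orbits in a regular representation \cite{bandeira,edidinkatz}, and for an abelian group the genericity condition is simply that no Fourier coefficient vanishes. A generic matrix of the special form $xx^*$ meets this condition, and a cubic in $xx^*$ is a sextic in $x,\bar x$. The same nonvanishing condition, imposed on a window, appears in the work of Bojarovska and Flinth on Gabor phase retrieval \cite{bojarovska}.

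\subsection{Open problems}

\begin{enumerate}
\item What is $\gamma(\C^N,\HN)$? It is a multiple of $N$ by Proposition~\ref{prop:low}, and it is at least $2N$ for $N=4,5$ by Proposition~\ref{prop:small}.
\item For which zero sets of $A_x$ does $B(A_x)$ still determine the orbit of $x$ up to a global phase?
\end{enumerate}

\end{document}
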